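# Continuum-Armed Bandits: When Besov Smoothness Beats Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuum-armed bandit problem, an unknown function must be maximized from $T$ exact or noisy evaluations. Singh (2021) found that an isotropic Besov space is as hard to optimize over as the smallest Hölder space containing it. This paper treats Besov spaces defined by any finite set of smoothness vectors, which covers isotropic, anisotropic and mixed smoothness. For all $p<\infty$ and all $q$, we determine the minimax simple regret up to constant factors, uniformly in the noise level. The rate depends on the value $\rho$ of a linear program and on the dimension $\kappa$ of its solution set. Without noise it is $T^{-\rho}(\log T)^{\kappa(1-1/q-\rho)_+}$, and it agrees with the Hölder rate if and only if $\kappa=0$. Isotropic spaces have $\kappa=0$. For them we recover the known noiseless rate and correct a logarithmic factor in the published noisy rate.

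## 1 Introduction

When each evaluation of an objective requires a simulation or an experiment, the number of evaluations is the main cost of optimizing it. The continuum-armed bandit model describes this situation. A learner queries a function at points of its choice, knowing only that the function lies in a given smoothness class.

Singh (2021) asked whether the learner gains from Besov smoothness, which limits both how rough a function is and in how many places it can be rough. For isotropic spaces the answer is no. The hardest objective is a single narrow bump, and such a bump is equally available in the Besov ball and in the corresponding Hölder ball.

We ask the same question for spaces in which any finite collection of partial derivatives, mixed ones included, may be controlled. Such assumptions are a standard way to weaken the curse of dimensionality, and they underlie product kernels. Each space has two exponents, $\rho>0$ and $\kappa\in\{0,\dots,d-1\}$. For a ball of radius $L$ with $p<\infty$, noise level $\eta\ge0$ and $z=TL^2/\eta^2$, we prove that the minimax simple regret has order
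$$
L\max\Big\{z^{-\frac{\rho}{2\rho+1}}(\log z)^{\frac{\kappa(\rho+1-1/q)}{2\rho+1}},\;\;T^{-\rho}(\log T)^{\kappa(1-1/q-\rho)_+}\Big\}.
$$
When $\kappa\ge1$, a peak can be assembled from many bumps of different shapes. In a Besov ball with $p<\infty$, finding one of these bumps leads the learner to its neighbors. In the Hölder ball, a dense background can hide them all. As a result, the two problems have different rates.

**Organization.** Section 2 defines the spaces and the problem, and Section 3 compares our results with earlier ones. Section 4 treats exact evaluations and Section 5 treats noisy ones. One algorithm, given in Section 5, serves both cases. Section 6 lists what remains open.

## 2 Notation, Problem Setup, and Technical Background

**Notation.** The domain is $\mathcal X=[0,1]^d$, and $\mathbb N=\{0,1,\dots\}$. For a vector $u$, $|u|$ is its $\ell_1$ norm and $u_+$ is its positive part. For $S\subseteq\mathcal X$, $|S|$ is its Lebesgue measure. We write $\#$ for cardinality and put $1/q'=1-1/q$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the function space and the wavelet basis. They never depend on $T$, $L$ or $\eta$. We write $\mathrm{poly}(n)$ for a factor bounded by $Cn^C$.

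### 2.1 Hölder and Besov Spaces

We use the orthonormal $C^r$ wavelet basis of $L_2[0,1]$ constructed by Cohen, Daubechies and Vial (1993), with the scaling functions counted as level $0$. Taking all tensor products and rescaling gives functions $\varphi_{j,\lambda}$, indexed by a *shape* $j\in\mathbb N^d$ and a position $\lambda$. We need the following properties.

- The functions $2^{|j|/2}\varphi_{j,\lambda}$ form an orthonormal basis of $L_2(\mathcal X)$. Each shape has $\asymp2^{|j|}$ positions.
- Each $\varphi_{j,\lambda}$ vanishes outside a box $I_{j,\lambda}\subseteq\mathcal X$ whose $i$th side has length $\asymp2^{-j_i}$. A point lies in at most $C$ boxes of each shape.
- The $i$th factor of $\varphi_{j,\lambda}$ has $s$th derivative bounded by $C2^{sj_i}$, for $0\le s\le r$.

We write $f=\sum_{j,\lambda}\theta_{j,\lambda}\varphi_{j,\lambda}$ and $\theta_j=(\theta_{j,\lambda})_\lambda$.

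**Definition 1 (Besov Norm, Space, and Ball).** Let $\mathcal A\subset\mathbb R^d$ be finite and nonempty, and let $p,q\in[1,\infty]$. Put
$$
v(u)=\max_{\alpha\in\mathcal A}\langle\alpha,u\rangle-\frac{|u|}{p},\qquad
\|f\|_{\mathcal B^{\mathcal A}_{p,q}}=\Big\|\big(2^{v(j)}\|\theta_j\|_p\big)_{j\in\mathbb N^d}\Big\|_{\ell_q}.
$$
The space $\mathcal B^{\mathcal A}_{p,q}$ consists of the functions of finite norm, and $\mathcal B^{\mathcal A}_{p,q}(L)$ is its ball of radius $L$.

Informally, the derivative of order $\alpha$ lies in $L_p$ for each $\alpha\in\mathcal A$.

**Definition 2 (Exponents).** Let $\rho$ be the minimum of $v$ over the simplex $\{u\ge0:|u|=1\}$. Let $\mathcal U$ be the polytope of minimizers, and let $\kappa=\dim\mathcal U$.

Throughout, we assume $\rho>0$ and take $r$ larger than $2\rho$ and than every $|\alpha|$, $\alpha\in\mathcal A$. The main examples are as follows, where $\mathbf e_i$ is the $i$th unit vector.

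| Smoothness | $\mathcal A$ | $\rho$ | $\kappa$ |
|---|---|---|---|
| Isotropic | $\{\sigma\mathbf e_1,\dots,\sigma\mathbf e_d\}$ | $\sigma/d-1/p$ | $0$ |
| Anisotropic | $\{\sigma_1\mathbf e_1,\dots,\sigma_d\mathbf e_d\}$ | $(\sum_i1/\sigma_i)^{-1}-1/p$ | $0$ |
| Dominating mixed | $\{(\sigma,\dots,\sigma)\}$ | $\sigma-1/p$ | $d-1$ |

For $p=q=2$, the last row is the reproducing kernel Hilbert space (RKHS) of a product of Matérn kernels of order $\sigma-1/2$.

The first row covers the classical spaces $B^\sigma_{p,q}$. To see this, let $f_j=\sum_\lambda\theta_{j,\lambda}\varphi_{j,\lambda}$, so that $\|f_j\|_p\asymp2^{-|j|/p}\|\theta_j\|_p\lesssim\|f\|_p$. The classical norm is equivalent to the $\ell_q$ norm of the sequence $2^{\sigma l}\|\sum_{\max_ij_i=l}f_j\|_p$. Hence
$$\mathcal B^{\mathcal A}_{p,1}\hookrightarrow B^\sigma_{p,q}\hookrightarrow\mathcal B^{\mathcal A}_{p,\infty}.$$
Our rates do not depend on $q$ when $\kappa=0$, so they apply to $B^\sigma_{p,q}$.

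We call the spaces with $p=q=\infty$ *Hölder spaces*. Testing on single wavelets shows that the smallest one containing $\mathcal B^{\mathcal A}_{p,q}$ has norm $\sup_j2^{v(j)}\|\theta_j\|_\infty$. We denote it by $\mathcal H$. It has the same $\rho$ and $\kappa$.

We next group the shapes into levels. Let $D(j)$ be the $\ell_1$ distance from $j$ to the cone over $\mathcal U$. This cone is the polyhedron
$$\Big\{u\ge0:\ \langle\alpha,u\rangle\le(\rho+1/p)\textstyle\sum_iu_i\ \text{ for all }\alpha\in\mathcal A\Big\}.$$
By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $v$ is also Lipschitz, $v(j)-\rho|j|\asymp D(j)$. Fix $c_0\in(0,\rho/2]$ such that $\Delta(j):=c_0D(j)\le v(j)-\rho|j|$, and define
$$
h(j)=|j|+\frac{\Delta(j)}{2\rho},\qquad \bar v(j)=\rho|j|+\Delta(j)=\rho h(j)+\frac{\Delta(j)}2\le v(j).
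$$
Let $J_k=\{j:h(j)\le k\}$, so that $\#J_k\le(k+1)^d$. Let $V_k$ be the span of the wavelets with shapes in $J_k$, and let $P_k$ be the orthogonal projection onto $V_k$.

**Lemma 3 (Counting and Approximation).** Let $k\ge1$ and $b>0$.

(a) At least $ck^\kappa$ shapes satisfy $|j|=k$ and $D(j)\le d$.

(b) $\sum_{j\in J_k}2^{b|j|}\le C_b2^{bk}k^\kappa$.

(c) $\|(2^{-\bar v(j)})_{j\notin J_k}\|_{q'}\lesssim2^{-\rho k}k^{\kappa/q'}$. Consequently, every $f$ in the unit ball is continuous, with $\|f\|_\infty\lesssim1$ and $\|f-P_kf\|_\infty\lesssim2^{-\rho k}k^{\kappa/q'}$.

(d) There is a set of at most $2^{Ck}$ points on which the maximum of $|g|$ is at least $\|g\|_\infty/2$, for every $g\in V_k$.

*Proof.* The polytope $k\mathcal U$ contains $\gtrsim k^\kappa$ points that are more than $2d$ apart. Each can be rounded, within distance $d$, to a shape with $|j|=k$. This proves (a).

A shape with $|j|=l$ and $D(j)\le t$ lies within $2t$ of $l\mathcal U$. There are therefore at most $C(1+l)^\kappa(1+t)^d$ such shapes. Grouping shapes by the integer part of $D(j)$ gives
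$$\sum_{l-1<h(j)\le l}2^{-b\Delta(j)}\le C_b(1+l)^\kappa .$$
Summing over $l$ and using the definitions of $h$ and $\bar v$ proves (b) and the first claim of (c), which is immediate when $q'=\infty$. The rest of (c) follows from Hölder's inequality.

Finally, the coefficients of $g\in V_k$ are at most $C\|g\|_\infty$. Thus $g$ has Lipschitz constant at most $C(k+1)^d2^k\|g\|_\infty$, and a sufficiently fine grid proves (d). ∎

### 2.2 Problem Setup

At time $t=1,\dots,T$, a procedure chooses $X_t\in\mathcal X$ using its past observations and private randomness. It then observes $Y_t=f(X_t)+\epsilon_t$. The noise is IID, with $\mathbb Ee^{s\epsilon_t}\le e^{s^2\eta^2/2}$ for all real $s$. The procedure may depend on $T$, on $\eta$ and on the class $\mathcal F$ containing $f$. The minimax simple regret is
$$
M_{S,T}(\mathcal F,\eta)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F,\ \text{noise laws}}\mathbb E\Big[\max_{\mathcal X}f-f(X_T)\Big].
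$$
The minimax cumulative regret $M_{C,T}$ is defined in the same way, with the loss summed over $t\le T$. In the noiseless case $\eta=0$, we omit $\eta$ from the notation. By rescaling, all proofs may assume $L=1$.

## 3 Related Work

For isotropic Besov balls with $s=\sigma-d/p>0$, Theorems 4 and 9 of Singh (2021) state the simple regret rates $T^{-s/d}$ without noise and $(\log T/T)^{s/(2s+d)}$ with fixed noise. The Matérn case had been studied by Bull (2011) and Scarlett et al. (2017), and the noisy Hölder case by Wang et al. (2018). For cumulative regret, Liu et al. (2021) obtained the Hölder rate for all $s$ up to logarithms.

Our noisy rate for isotropic spaces has no logarithm. It therefore contradicts the noisy lower bound of Singh (2021), and also the Hölder lower bound stated by Paquier et al. (2026, Theorem 3 with $k=0$). Singh's proof applies Fano's lemma with the divergences $D(P_0\|P_f)$. The cited result (Tsybakov, 2009, Theorem 2.5) requires $D(P_f\|P_0)$, which can be much larger when queries are adaptive.

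Known results already show that neither lower bound can hold as stated. For $s\le1$, the MOSS algorithm of Audibert and Bubeck (2009) on a grid of $K$ points has average regret $O(\sqrt{K/T}+K^{-s/d})$. For the best $K$ this is $O(T^{-s/(2s+d)})$. Ma and Scarlett (2026) use discretization and MOSS to obtain exact cumulative rates for Matérn kernels of order below $2$. For general kernels, their upper and lower bounds differ by logarithmic factors.

Under mixed smoothness, Novak and Ritter (1996) and Ding et al. (2021) give upper bounds for optimization on sparse grids (Smolyak, 1963). On convex symmetric classes, deterministic noiseless optimization is essentially equivalent to uniform recovery (Novak, 1988). Krieg (2026) compares randomized and deterministic optimization on such classes. Byrenheid et al. (2018) study randomized uniform approximation under mixed smoothness, using general linear measurements. Polyhedral smoothness conditions and counting arguments like Lemma 3 are classical in approximation theory; see Dũng et al. (2018).

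Several of our tools come from earlier work.

- Sections of a kernel, combined with Pinsker's inequality, also serve as hard instances in Ma and Scarlett (2026).
- Our pilot estimate uses iterated Monte Carlo projection, as in Krieg (2019).
- Abandoning unpromising locations early is the principle of sequential sparse recovery (Haupt et al., 2011; Malloy and Nowak, 2014).
- For $\kappa=0$ we use median elimination (Even-Dar et al., 2006).
- Our Lemma 10 is an inequality of Remez type. Temlyakov and Tikhonov (2017) prove related inequalities for hyperbolic cross polynomials.

**The contributions of this paper** are the following.

1. We find the exact order of the noiseless simple regret for every $\mathcal A$, every $p<\infty$ and every $q$. For $\kappa\ge1$ it has a phase transition at $\rho=1-1/q$.
2. We prove a larger noiseless lower bound for Hölder spaces. It shows that the Besov–Hölder equivalence holds exactly when $\kappa=0$.
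3. We find the exact order at every noise level, with constants that do not depend on that level.

## 4 Noiseless Case

We begin with exact evaluations.

**Theorem 4 (Minimax Rates, Noiseless Case).** Let $\rho>0$ and $T\ge C$.

(a) If $p<\infty$ or $\kappa=0$, then
$$M_{S,T}\big(\mathcal B^{\mathcal A}_{p,q}(L)\big)\asymp L\,T^{-\rho}(\log T)^{\kappa(1-1/q-\rho)_+}.$$

(b) If $p=\infty$ and $\kappa\ge1$, then
$$M_{S,T}\big(\mathcal B^{\mathcal A}_{\infty,q}(L)\big)\gtrsim L\,T^{-\rho}\,\frac{(\log T)^{\kappa(1-1/q)}}{(\log\log T)^{1+\rho}}.$$

Three consequences are worth noting before the proof.

**Remark 5.** Let $p<\infty$, and let $\mathcal H$ be the smallest Hölder space containing $\mathcal B^{\mathcal A}_{p,q}$. If $\kappa=0$, the two spaces have the same rate. If $\kappa\ge1$, then for every $q$,
$$\frac{M_{S,T}(\mathcal H(L))}{M_{S,T}(\mathcal B^{\mathcal A}_{p,q}(L))}\ge(\log T)^{\kappa\min\{1,\,\rho+1/q\}-o(1)}\longrightarrow\infty .$$

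**Remark 6.** For a product of Matérn kernels of order $\nu\ge1/2$, the rate is $T^{-\nu}$, with no logarithm in any dimension. For $d\ge2$ this requires randomization. We recall below why deterministic procedures have regret $\gtrsim T^{-\rho}(\log T)^{\kappa(\rho+1/2)}$ when $p=q=2$.

**Remark 7.** Repeating a uniformly chosen earlier query shows that $M_{C,T}\ge T\,M_{S,T+1}$. Every lower bound in this paper therefore gives one for cumulative regret.

The hard instances are sums of wavelets of many shapes through a common point.

**Lemma 8 (Construction of $f_x$).** Let $J$ be a set of $m\ge1$ shapes with $|j|=k$ and $D(j)\le d$. Put $\boldsymbol\varphi(x)=(\varphi_{j,\lambda}(x))_{j\in J,\lambda}\in\mathbb R^N$, where $N\asymp m2^k$, and put $K(x,y)=\langle\boldsymbol\varphi(x),\boldsymbol\varphi(y)\rangle$.

(a) $\int\boldsymbol\varphi\boldsymbol\varphi^\top=2^{-k}I$, and $K(x,x)\ge cm$ on a set $G$ with $|G|\ge c$.

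(b) For every $y$, both $|\{x:K(x,y)\ne0\}|$ and $\int K(x,y)^2dx$ are at most $Cm2^{-k}$.

(c) The functions $f_x=c\,2^{-\rho k}m^{-1/q}K(x,\cdot)$ lie in $\mathcal B^{\mathcal A}_{p,q}(1)$.

*Proof.* The identity in (a) is orthonormality. It gives $\int K(x,x)dx\asymp m$. Since $0\le K(x,x)\le Cm$, the set $G$ exists.

For (b), at most $Cm$ boxes contain $y$, and each has volume at most $C2^{-k}$. Also $\int K(x,y)^2dx=2^{-k}K(y,y)$.

For (c), the coefficients of $K(x,\cdot)$ have $\ell_1$ norm at most $C$ in each shape, and $v(j)\le\rho k+C$ on $J$. ∎

*Proof of the lower bound in Theorem 4(a).* Draw $x$ uniformly from $G$, and run the procedure on the zero function. Choose $k$ with $2^k\asymp Tm$, with a large enough constant. By Lemma 8(b), with probability at least $1/2$ all queries are zeros of $f_x$. In that case the run on $f_x$ is identical, and its regret is at least
$$f_x(x)\gtrsim2^{-\rho k}m^{1/q'}\asymp T^{-\rho}m^{1/q'-\rho}.$$
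Take the better of $m=1$ and $m\asymp k^\kappa$. The second choice is allowed by Lemma 3(a). ∎

The deterministic bound in Remark 6 follows from the classical fooling argument. Take $m\asymp k^\kappa$ with $2T\le N\lesssim T$. Let $\Pi$ project onto the span of the vectors $\boldsymbol\varphi(X_t)$ queried on the zero function. Then $\int\|(I-\Pi)\boldsymbol\varphi\|_2^2\ge2^{-k}N/2\gtrsim m$. For a suitable $x$, choose a coefficient vector of length $c2^{-\rho k}$ in the direction $(I-\Pi)\boldsymbol\varphi(x)$. The resulting function vanishes at all queries, and its value at $x$ is $\gtrsim2^{-\rho k}\sqrt m\asymp T^{-\rho}m^{\rho+1/2}$.

For $p=\infty$, we hide the peak in a random background. A Gaussian background would cost a factor $\sqrt{\log T}$ in the norm, so we use one with lighter tails.

*Proof of Theorem 4(b).* Take $m\asymp k^\kappa$, so that $m\gtrsim k$. Let $\xi\in\mathbb R^N$ have density $\pi(\xi)\propto\exp(-\sum_i\cosh\xi_i)$. Its coordinates are independent, symmetric and sub-Gaussian, and $\mathbb Ee^{(\cosh\xi_i)/2}<\infty$. By Lemma 3(d) and union bounds, there is a constant $C_1$ for which the event
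$$\mathcal E=\Big\{\|\xi\|_\infty\le C_1\log k,\ \ \sup_y|\langle\xi,\boldsymbol\varphi(y)\rangle|\le C_1m\Big\}$$
has probability tending to $1$ as $k\to\infty$. Here we used $\sqrt{mk}\lesssim m$.

Draw $x$ uniformly from $G$, independently of $\xi$. Put $\mathbf b_x=A\boldsymbol\varphi(x)$, where the constant $A$ makes $AK(x,x)\ge3C_1m$ on $G$. The objective is
$$\frac{c\,2^{-\rho k}m^{-1/q}}{\log k}\,\langle\xi+\mathbf b_x,\boldsymbol\varphi(\cdot)\rangle .$$
On $\mathcal E$ it lies in the unit ball. If also $K(x,X_T)=0$, the regret is $\gtrsim2^{-\rho k}m^{1/q'}/\log k$. It therefore suffices to show that $K(x,X_T)=0$ with probability at least a constant, for some $k$ with $2^k\asymp T\log\log T$.

Fix the private randomness. Let $\mathbb P_{\mathbf b}$ be the law of the transcript $\mathcal T$ when the shift $\mathbf b_x$ is replaced by $\mathbf b$. Let $\Pi$ project onto the span of $\boldsymbol\varphi(X_1),\dots,\boldsymbol\varphi(X_T)$. The coefficient vectors that produce a given transcript form an affine subspace $\mathcal L$ parallel to $\ker\Pi$.

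Each query reveals a linear functional determined by the earlier answers. By induction on the queries, the law of $\xi$ given $\mathcal T$ under $\mathbb P_0$ has density proportional to $\pi$ on $\mathcal L$. Hence
$$\Lambda_{\mathbf b}:=\frac{d\mathbb P_{\mathbf b}}{d\mathbb P_0}=\frac{\int_{\mathcal L}\pi(\xi-\mathbf b)\,d\xi}{\int_{\mathcal L}\pi(\xi)\,d\xi}.$$
This ratio is unchanged when $\mathbf b$ is replaced by $\Pi\mathbf b$.

Put $u=\Pi\mathbf b_x$ and $Q=\sum_iu_i^2\,\mathbb E_0[\cosh\xi_i\mid\mathcal T]$. If $Q\le1$, then every $|u_i|\le1$, and Jensen's inequality gives
$$
\log\Lambda_{\mathbf b_x}+\log\Lambda_{-\mathbf b_x}\ge-2\sum_i(\cosh u_i-1)\,\mathbb E_0[\cosh\xi_i\mid\mathcal T]\ge-2Q\ge-2. \tag{1}
$$

Under $\mathbb P_0$, the point $x$ is independent of the transcript. Lemma 8(a) gives $\mathbb E_xu_i^2\le C2^{-k}\Pi_{ii}$. Since $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le T$,
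$$
\mathbb E_x\mathbb E_0Q\le C2^{-k}\Big(4T\log m+N\,\mathbb E(\cosh\xi_1-4\log m)_+\Big)\le C\Big(2^{-k}T\log m+\frac1m\Big).
$$
Choose $2^k\asymp T\log\log T$ so that this is at most $1/4$.

Under $\mathbb P_0$, each of the events $\{Q>1\}$, $\{\Lambda_{-\mathbf b_x}>4\}$ and $\{K(x,X_T)\ne0\}$ now has probability at most $1/4$. Outside their union, (1) gives $\Lambda_{\mathbf b_x}\ge e^{-2}/4$. Therefore $\mathbb E_x\mathbb P_{\mathbf b_x}[K(x,X_T)=0]\ge e^{-2}/16$. Subtracting $\mathbb P(\mathcal E^c)=o(1)$ completes the proof. ∎

The upper bound rests on the fact that a function with a high peak must be noticeably nonzero on a set that random queries can find. We first express a point value as a sum of mixed differences.

A *rule of level $l$ at $t\in[0,1]$* is a functional $g\mapsto\sum_{s=1}^rc_sg(y_s)$ with three properties: its nodes lie in $[0,1]$ within $2^{-l}$ of $t$; its weights satisfy $\sum_s|c_s|\le C$; and it returns $g(t)$ for polynomials of degree below $r$. Given $x\in\mathcal X$ and rules $E_{i,l}$ of level $l$ at $x_i$, put $E_{i,-1}=0$ and
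$$\delta_j=\bigotimes_{i=1}^d\big(E_{i,j_i}-E_{i,j_i-1}\big).$$

**Lemma 9 (Mixed Differences).** For each $F\in\mathcal B^{\mathcal A}_{p,q}(1)$ there are numbers $b_j$, independent of $x$ and of the rules, such that
$$F(x)=\sum_j\delta_jF,\qquad|\delta_jF|\le b_j,\qquad\big\|(2^{\bar v(j)}b_j)_j\big\|_q\le C .$$

*Proof.* In one variable, at most $C$ wavelets of level $k$ are nonzero at a node of $E_{i,l}-E_{i,l-1}$. On each of them this functional is bounded by $C$. If $l>k$, Taylor's theorem improves the bound to $C2^{-r(l-k)}$. Taking products, we may set
$$b_j=C\sum_{j'\in\mathbb N^d}2^{-r|(j-j')_+|}\|\theta_{j'}\|_\infty .$$
Since $\Delta$ is $(\rho/2)$-Lipschitz and $r\ge2\rho$,
$$\bar v(j)-\bar v(j')-r|(j-j')_+|\le-\tfrac\rho2|j-j'| .$$
Young's convolution inequality now gives the $\ell_q$ bound. By Lemma 3(c), $\sum_j\delta_jF$ converges absolutely. Its partial sum over $\{0,\dots,l\}^d$ is $(\bigotimes_iE_{i,l})F$, which tends to $F(x)$ by continuity. ∎

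For an integer $n\ge1$, the following notation is used from here on:
$$m=n^\kappa,\qquad a=2^{-\rho n}m^{-1/q},\qquad\omega=am. \tag{2}$$
Also let $\Phi(u)=\min\{u^3,u^{3/2}\}$ and $\zeta(\mu)=\mu^\rho\big(\log_2(2/\mu)\big)^{\kappa(1/q'-\rho)_+}$.

**Lemma 10 (High Peaks Are Visible).** Let $F\in\mathcal B^{\mathcal A}_{p,q}(1)$, $n\ge1$ and $0<\mu\le1$. Let $S\subseteq\mathcal X$ satisfy $|S|\le\mu$, and put $S'=\{|F|\ge an^{-d}\}\setminus S$. Then
$$\|F\|_\infty\lesssim\zeta(\mu)+\omega\Big(1+\frac{2^n}{m}\int_{S'}\Phi(|F|/a)\Big).$$

Letting $n\to\infty$ shows that $\|F\|_\infty\lesssim\zeta(\mu)$ whenever $F$ vanishes outside a set of measure $\mu$. The functions of Lemma 8 show that this is sharp.

*Proof.* Fix $x$, and let $U_1,\dots,U_d$ be independent and uniform on $[1/2,1]$. Use the extrapolation rules
$$E_{i,l}g=\sum_{s=1}^r(-1)^{s+1}\binom rs\,g\Big(x_i\pm\frac{sU_i2^{-l}}{2r}\Big),$$
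with the plus sign if $x_i\le1/2$ and the minus sign otherwise. The functional $\delta_j$ has at most $(2r)^d$ nodes. Each node has density at most $C2^{|j|}$ and lies in
$$A_j=\big\{y\in\mathcal X:\ 2^{-j_i}/(4r)\le|y_i-x_i|\le2^{-j_i}\text{ for all }i\big\}.$$
We have $|A_j|\le C2^{-|j|}$, and every point lies in at most $C$ of the sets $A_j$. Moreover, $|\delta_jF|\le C\sum_{\text{nodes }y}\min\{b_j,|F(y)|\}$. Taking expectations in Lemma 9 gives
$$|F(x)|\le C\sum_j2^{|j|}\int_{A_j}\min\{b_j,|F|\}. \tag{3}$$
We split each integral into its parts outside and inside $S$.

*Outside $S$.* Shapes $j\notin J_n$ contribute at most $C\sum_{j\notin J_n}b_j\lesssim\omega$. For $j\in J_n$, the points with $|F|<an^{-d}$ contribute at most $C\,\#J_n\,an^{-d}\lesssim\omega$ in total.

The remaining contribution is at most $C2^n\int_{S'}H|F|$, where $H=\sum_{j\in J_n}2^{|j|-n}1_{A_j}$. By bounded overlap and Lemma 3(b), $\int(H^{3/2}+H^3)\lesssim m2^{-n}$. Young's inequality gives $uH\le\Phi(u)+H^{3/2}+H^3$ for $u\ge0$. Taking $u=|F|/a$,
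$$2^n\int_{S'}H|F|\lesssim\omega+a2^n\int_{S'}\Phi(|F|/a).$$

*Inside $S$.* Put $\mu_j=|A_j\cap S|$, so that $\sum_j\mu_j\le C\mu$ and $2^{|j|}\mu_j\le C$. For a small enough constant $c_1$, the shapes with $2^{|j|}\le c_1/\mu$ contribute at most $\|F\|_\infty/2$ to (3).

For the other shapes, put $\beta_j=2^{\bar v(j)}b_j$. With the convention $0^0=1$,
$$b_j2^{|j|}\mu_j\le C\beta_j\,\mu_j^{1/q'}\,2^{(1/q'-\rho)|j|},\qquad\sum_j\beta_j\mu_j^{1/q'}\lesssim\mu^{1/q'}.$$
If $\rho\ge1/q'$, then $2^{(1/q'-\rho)|j|}\lesssim\mu^{\rho-1/q'}$ for these shapes. Their total contribution is then $\lesssim\mu^\rho$.

If $\rho<1/q'$, choose $k\ge1$ with $2^k\asymp\mu^{-1}(\log_2(2/\mu))^\kappa$. Shapes in $J_k$ contribute $\lesssim\mu^{1/q'}2^{(1/q'-\rho)k}$. Shapes outside $J_k$ contribute $\lesssim\sum_{j\notin J_k}b_j\lesssim2^{-\rho k}k^{\kappa/q'}$. Both bounds have order $\zeta(\mu)$.

Finally, take the supremum over $x$ and absorb $\|F\|_\infty/2$ into the left side. ∎

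The upper bound in Theorem 4(a) is the case $\eta=0$ of the upper bound proved in the next section.

## 5 Noisy Case

We now allow any noise level $\eta\ge0$. The algorithm uses the following standard estimate.

**Lemma 11 (Monte Carlo Projection).** Let $1\le k\le n$ and $N\ge2^kn^{\kappa+2}$. Let $g_0$ be a known function with $\|f-g_0\|_\infty\le B$. From $N$ uniform queries one can compute $\hat u\in V_k$ such that, with probability at least $1-e^{-n^2}$,
$$\|\hat u-P_k(f-g_0)\|_\infty\le C(B+\eta)\sqrt{2^kn^{\kappa+2}/N}.$$

*Proof.* Let $P_k(x,y)$ be the kernel of $P_k$, and let $\hat u$ be the average of $(Y_t-g_0(X_t))P_k(\cdot,X_t)$. This estimate is unbiased. By Lemma 3(b), both $|P_k(x,y)|$ and $\int P_k(x,y)^2dy=P_k(x,x)$ are at most $C2^kn^\kappa$. For $s\ge2$, the $s$th absolute moment of a summand is therefore at most $s!\,(C(B+\eta))^s(2^kn^\kappa)^{s-1}$. Apply Bernstein's inequality at each point of the set in Lemma 3(d), and take a union bound. ∎

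**Theorem 12 (Minimax Rates, Noisy Case).** Let $\rho>0$, and suppose that $p<\infty$ or $\kappa=0$. Let $L>0$, $\eta\ge0$ and $z=TL^2/\eta^2$. If $\min\{T,z\}\ge C$, then
$$
M_{S,T}\big(\mathcal B^{\mathcal A}_{p,q}(L),\eta\big)\asymp L\max\Big\{z^{-\frac{\rho}{2\rho+1}}(\log z)^{\frac{\kappa(\rho+1-1/q)}{2\rho+1}},\;\;T^{-\rho}(\log T)^{\kappa(1-1/q-\rho)_+}\Big\}.
$$
The first term is read as $0$ when $\eta=0$. The lower bound holds for all $p$ and $\kappa$.

*Proof.* Take $L=1$, and let $R$ denote the claimed rate.

**Lower bound.** Zero noise is admissible, so the second term follows from the lower bound in Theorem 4(a). Its proof did not restrict $p$.

For the first term, use Gaussian noise of variance $\eta^2$ and the functions $f_x$ of Lemma 8, built from $\asymp k^\kappa$ shapes. Draw $x$ uniformly from $G$. The chain rule and Lemma 8(b) give
$$\mathbb E_xD(\mathbb P_0\|\mathbb P_{f_x})=\frac1{2\eta^2}\,\mathbb E_0\sum_{t\le T}\mathbb E_xf_x(X_t)^2\le Cz\,2^{-(2\rho+1)k}k^{\kappa(1-2/q)}.$$
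Let $k$ be the smallest positive integer for which the right side is at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. For large $z$, Lemma 8(b) also gives $\mathbb E_x\mathbb P_0[f_x(X_T)\ne0]\le1/4$.

Under $f_x$, therefore, $f_x(X_T)=0$ with average probability at least $1/2$. The regret is $\gtrsim2^{-\rho k}k^{\kappa/q'}$, which has the order of the first term of $R$.

**Choice of level for the upper bound.** With the notation (2), let $n$ be the largest integer such that
$$\eta^22^n\le Tma^2\qquad\text{and}\qquad2^n\le Tm^{1/\rho}. \tag{4}$$
This integer is large when $T$ and $z$ are large. If the first inequality fails at $n+1$, then $\omega$ has the order of the first term of $R$. If the second fails at $n+1$, then $\omega\le2^{-\rho n}m\lesssim T^{-\rho}$. In either case,
$$a\le\omega\lesssim R,\qquad\zeta(1/T)\lesssim R,\qquad1+\eta^2/a^2\le\mathrm{poly}(n)\,T2^{-n}. \tag{5}$$
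It is enough to achieve regret $\lesssim R$ with $CT$ queries, because dividing $T$ by a constant changes $R$ by a constant factor.

**Upper bound for $p<\infty$.** Fix a small constant $\gamma>0$, and put
$$n_0=\lfloor(1-\gamma)n\rfloor,\qquad\tau=a2^{-\gamma n/3}.$$
We write $\Gamma$ for any factor of the form $2^{C\gamma n}$ with $C$ independent of $\gamma$. Only finitely many such factors occur, so we may take $\gamma$ small enough that each is at most $2^{n/8}$. We also require $\gamma<\rho$, and then take $n$ large.

The procedure stops if it exceeds its budget. The failure events below have total probability at most $\mathrm{poly}(n)e^{-n^2}$, so they add at most $Ca$ to the regret.

*Step 1: Remove the coarse part.* Start from $g_0=0$. Apply Lemma 11 a total of $n^2$ times, with $k=\lfloor n-\sqrt n\rfloor$ and $N=\lfloor T/n^2\rfloor$, each time replacing $g_0$ by $g_0+\hat u$. Since $g_0\in V_k$, the new residual is
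$$(f-P_kf)+\big(P_k(f-g_0)-\hat u\big).$$
By (4), a bound $B$ on the residual becomes $B/2+a+C2^{-\rho k}m$. At the end, $\|f-g_0\|_\infty\le a2^{C\sqrt n}$.

Apply Lemma 11 once more, with $k=n_0$ and $N=T$, and put $g=P_{n_0}g_0+\hat u\in V_{n_0}$. By (4) and Lemma 3(c),
$$\|g-P_{n_0}f\|_\infty\le a2^{C\sqrt n-\gamma n/2}\le\tau,\qquad\|f-g\|_\infty\le\mathrm{poly}(n)\,a2^{\rho\gamma n}.$$

*Step 2: Organize the remainder into clusters.* Consider the indices $\nu=(j,\lambda)$ with $j\in J_{2n}\setminus J_{n_0}$. To *measure* $\nu$, average $\lceil2^{(2\rho+1)\gamma n}(1+\eta^2/a^2)\rceil$ independent copies of
$$2^{|j|}\,|I_\nu|\,\varphi_\nu(X)\,(Y-g(X)),\qquad X\text{ uniform on }I_\nu .$$
By (5), this costs at most $\Gamma T2^{-n}$ queries. The result $\hat\theta_\nu$ has mean $\theta_\nu$, and its error is sub-Gaussian with parameter at most $\mathrm{poly}(n)\,a2^{-\gamma n/2}$.

Each index is measured at most once. We may therefore regard all the $\hat\theta_\nu$ as drawn right after Step 1 and revealed on demand. Except with probability $e^{-n^2}$, all of them satisfy $|\hat\theta_\nu-\theta_\nu|\le\tau$. From now on we condition on $g$ and on all the $\hat\theta_\nu$, and assume that the bounds so far hold.

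Call $\nu$ *heavy* if $|\hat\theta_\nu|>2\tau$. A heavy index has $|\theta_\nu|>\tau$. Since $\|\theta_j\|_p\le2^{-\rho n_0}$, the number of heavy indices is at most
$$\#J_{2n}\,(2^{-\rho n_0}/\tau)^p\le\Gamma .$$
This is the only place where $p<\infty$ is used.

A heavy index also satisfies $\rho n_0+\Delta(j)/2\le\bar v(j)\le\log_2(1/\tau)$. Thus $\Delta(j)\le C\gamma n$ and $|j|\ge n-C\gamma n$. The union $U$ of the heavy boxes therefore has $|U|\le\Gamma2^{-n}$.

Call two indices *neighbors* if their boxes meet and their shapes satisfy $|j-j'|\le n/2$. A box of shape $j$ meets at most $C2^{|(j'-j)_+|}$ boxes of shape $j'$. Hence each index has at most $\mathrm{poly}(n)2^{n/2}$ neighbors.

A *cluster* is a connected component of the heavy indices under this relation. For a cluster $\mathcal C$, let $F_{\mathcal C}=\sum_{\nu\in\mathcal C}\theta_\nu\varphi_\nu$. This function lies in the unit ball, and $P_{n_0}F_{\mathcal C}=0$. Indices that are not heavy have $|\theta_\nu|\le3\tau$. With Lemma 3(c), these facts give
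$$\|F_{\mathcal C}\|_\infty<a2^{(\rho+1)\gamma n},\qquad\Big\|f-g-\sum_{\mathcal C}F_{\mathcal C}\Big\|_\infty\le\mathrm{poly}(n)\,\tau\le\frac{a}{8n^d}. \tag{6}$$

Say that a cluster *covers* $x$ if one of its boxes contains $x$. Intersecting boxes from different clusters have shapes more than $n/2$ apart. This has two consequences.

- At most $C$ clusters cover any given point, because all shapes satisfy $|j|\le2n$.
- Two boxes from different clusters meet in volume at most $C2^{-(|j|+|j'|+|j-j'|)/2}\le\Gamma2^{-5n/4}$. The set $O$ of points covered by more than one cluster therefore has $|O|\le\Gamma2^{-5n/4}$.

To *inspect* a point $x$, measure all indices whose boxes contain $x$, and then recursively measure all neighbors of every heavy index found. This discovers, in full, each cluster covering $x$. Any $\Gamma$ inspections together measure at most $\Gamma2^{n/2}$ indices, so they cost at most $\Gamma2^{-n/2}T\le T$ queries.

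*Step 3: Search for clusters at random points.* For integers $t\ge t_0:=-\lceil d\log_2n\rceil$, put
$$a_t=2^ta,\qquad N_t=\Big\lceil\min\Big\{T,\frac{2^n}m\Phi(2^t)\Big\}\Big\rceil,\qquad\ell_t=1+\Big\lfloor\frac{128\eta^2}{a_t^2}\Big\rfloor .$$
Let $t_1$ be the first $t\ge t_0$ for which $N_t=T$ or $t\ge(\rho+1)\gamma n$.

For each $t\in[t_0,t_1]$, test $N_t$ independent uniform points as follows. For $k=1,\dots,n$, query the point $x$ another $k\ell_t$ times. Abandon $x$ as soon as the mean of $Y-g(x)$ in a batch has absolute value at most $a_t/2$. Inspect every point that survives all $n$ batches.

The noise in batch $k$ has absolute mean at least $a_t/4$ with probability at most $2e^{-4k}\le4^{-k}$. By (6), this has the following consequences.

- If $x\notin U$, then $|f(x)-g(x)|\le a_t/4$. The test has expected cost at most $2\ell_t$, and $x$ survives with probability at most $4^{-n}$.
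- If $x\notin O$ and $|F_{\mathcal C}(x)|\ge a_t$, then $|f(x)-g(x)|\ge3a_t/4$. The point survives with probability at least $2/3$.

We check the budget. The numbers $N_t$ grow geometrically until they reach $T$, so $\sum_tN_t\le CT$. Also $\sum_tN_t\le\Gamma2^n$. A test costs at most $n^2\ell_t$, and $n^2|U|\le1$. By (4), the expected total cost is at most
$$3\sum_tN_t\ell_t\lesssim T+\frac{\eta^22^n}{a^2m}\sum_{t\in\mathbb Z}4^{-t}\Phi(2^t)\lesssim T .$$
The expected number of survivors is at most $\sum_tN_t(|U|+4^{-n})\le\Gamma$. The tests are independent, and each costs at most $T2^{-n/2}$ by (5). Chernoff's inequality shows that the total cost is at most $CT$ and that there are at most $\Gamma$ survivors, except with probability $e^{-n^2}$.

Now fix a cluster $\mathcal C$, and put
$$W=\sum_{t=t_0}^{t_1}N_t\,\big|\{|F_{\mathcal C}|\ge a_t\}\big| .$$
Since $|O|\sum_tN_t\le1$, Step 3 misses $\mathcal C$ with probability at most $e^{-2(W-1)/3}$.

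Apply Lemma 10 to $F_{\mathcal C}$ with $S=\{|F_{\mathcal C}|\ge a_{t_1}\}$. Either $N_{t_1}=T$, or $S$ is empty by (6). In both cases $|S|\le W/T$. We may thus take $\mu=\min\{1,(1+W)/T\}$, for which $\zeta(\mu)\le(1+W)^\rho\zeta(1/T)$.

At a point of $S'$, we have $a_t\le|F_{\mathcal C}|<2a_t$ for some $t_0\le t<t_1$. At that point $(2^n/m)\Phi(|F_{\mathcal C}|/a)\le8N_t$, so $(2^n/m)\int_{S'}\Phi(|F_{\mathcal C}|/a)\le8W$. Lemma 10 and (5) now give $\|F_{\mathcal C}\|_\infty\lesssim R(1+W)^{1+\rho}$. Hence
$$\|F_{\mathcal C}\|_\infty\;\mathbb P[\text{Step 3 misses }\mathcal C]\lesssim R\,\sup_{W\ge0}(1+W)^{1+\rho}e^{-2W/3}\lesssim R. \tag{7}$$

*Step 4: Maximize and verify.* Let $\hat f=g+\sum\hat\theta_\nu\varphi_\nu$, where the sum runs over the indices in the clusters discovered so far. Inspect a maximizer $\hat x$ of $\hat f$. If this discovers a new cluster, update $\hat f$ and repeat. Otherwise, use $\hat x$ as the final query. There are at most $\Gamma$ repetitions.

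At every stage, $f-\hat f$ differs from the sum of the undiscovered $F_{\mathcal C}$ by at most $\mathrm{poly}(n)\tau\le a$. At termination, no undiscovered cluster covers $\hat x$. For a fixed maximizer $x^*$ of $f$, it follows that
$$f(x^*)-f(\hat x)\le2a+\sum_{\mathcal C\text{ covers }x^*}\|F_{\mathcal C}\|_\infty\,1\{\text{Step 3 misses }\mathcal C\}.$$
The sum has at most $C$ terms. By (5) and (7), the expected regret is $\lesssim R$.

**Upper bound for $\kappa=0$ and any $p$.** Here $m=1$, and (4) gives $2^n(1+\eta^2/a^2)\le2T$. Write $\mathcal U=\{u^*\}$, and put $j^*=\lfloor nu^*\rfloor$ coordinatewise. Partition $\mathcal X$ into $2^{|j^*|}$ dyadic cells with sides $2^{-j_i^*}$.

In Lemma 9, let $E_{i,l}$ be interpolation at $r$ equally spaced nodes of the dyadic interval of length $2^{-l}$ containing $x_i$. Define $\tilde f(x)=\sum_{j\in J_n}\delta_jf$. Lemmas 9 and 3(c) give $\|f-\tilde f\|_\infty\lesssim a$.

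For $j\in J_n$, put $l=n-|j|\ge0$. Then $D(j)\le Cl$, so $|j-j^*|\le C_2l+d$ for a constant $C_2$. At most $C(1+l)^d$ shapes have a given value of $l$. The functional $\delta_j$ uses at most $C2^{C_2l}$ nodes as $x$ ranges over one cell. It uses at most $C2^{n-l}$ nodes as $x$ ranges over $\mathcal X$.

We proceed in rounds $s=0,\dots,|j^*|$, with $2^{|j^*|-s}$ active cells in round $s$. Put $\beta=1/(C_2+2)$. The number of nodes of $\delta_j$ needed on the active cells is at most
$$C\min\{2^{n-l},\,2^{n-s+C_2l}\}\le C2^{n-\beta(l+s)}.$$
Query each of them $1+\lfloor2^{\beta(l+s)/2}\eta^2/a^2\rfloor$ times afresh. Substituting the sample means into $\tilde f$ gives an estimate $\hat f$. Summed over $j$ and $s$, the cost is $\lesssim2^n(1+\eta^2/a^2)\lesssim T$.

For an active cell $Q$, let $\xi_Q=\sup_Q|\hat f-\tilde f|$. Conditionally on the earlier rounds, the sub-Gaussian maximal inequality gives
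$$\mathbb E\xi_Q\lesssim\sum_{l\ge0}(1+l)^{d+1/2}\,a\,2^{-\beta(l+s)/4}\lesssim a2^{-\beta s/4}.$$

In each round but the last, keep the half of the cells with the largest values of $\sup_Q\hat f$. Let $Q^*$ be the active cell with the largest $\sup_Q\tilde f$. If $Q^*$ is discarded, every surviving $Q$ satisfies
$$\sup_{Q^*}\tilde f-\sup_Q\tilde f\le\xi_{Q^*}+\xi_Q.$$
The best remaining value thus falls by at most $\xi_{Q^*}$ plus twice the average of $\xi_Q$ over the active cells. The expected fall is $\lesssim a2^{-\beta s/4}$.

In the last round, output a point of the remaining cell where $\hat f$ is within $a$ of its supremum on that cell. Summing over the rounds bounds the expected regret by $Ca\lesssim R$. ∎

Up to logarithmic factors, the first term in Theorem 12 dominates when $\eta/L\ge T^{-\rho}$. For fixed $\eta>0$ and $p<\infty$, the regret over the Hölder space $\mathcal H$ exceeds the regret over $\mathcal B^{\mathcal A}_{p,q}$ by a factor $\gtrsim(\log T)^{\kappa/(q(2\rho+1))}$. Thus the separation persists under noise whenever $\kappa\ge1$ and $q<\infty$.

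For the classical spaces $B^\sigma_{p,q}$, with any $p,q\in[1,\infty]$ and $s=\sigma-d/p>0$, the theorem reads
$$M_{S,T}\asymp\max\Big\{L^{\frac d{2s+d}}\big(\eta^2/T\big)^{\frac s{2s+d}},\ LT^{-s/d}\Big\}.$$

## 6 Conclusion

We determined the minimax simple regret, at every noise level, for Besov spaces with an arbitrary finite set of smoothness vectors and $p<\infty$. The equivalence with Hölder spaces found by Singh (2021) holds when the underlying linear program has a unique solution. Otherwise, the sparsity imposed by $p<\infty$ can be exploited, the parameter $q$ affects the rate, and randomization can improve on deterministic search.

Two questions remain open. For $p=\infty$ and $\kappa\ge1$, we prove only lower bounds. For cumulative regret we also obtain only lower bounds, because our procedures spend most of their queries on exploration.
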